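# Quasi-polynomial deterministic evaluation complexity of global minimization subject to bounds under the Coleman–Li semidefiniteness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the minimization of a $C^2$ function over a bounded box when its Coleman–Li affine scaling matrix is positive semidefinite at every interior point. Convex functions and posynomials satisfy this condition. We show that it is equivalent to a global logarithmic tangent inequality, so that every first-order point is a global minimizer. We then take the unit box in $\mathbb R^n$, gradient and Hessian norms at most one, and $L=\ln(1/\varepsilon)$. A deterministic derivative-free interior-point algorithm finds a global $\varepsilon$-minimizer with $(nL)^{O(\ln L)}$ exact function values. Conversely, for small $\varepsilon$ and $n\ge(\ln L)^2$, every deterministic algorithm needs $\min\{n,L\}^{c\ln L}$ evaluations in the worst case, even with gradients and Hessians. When $n$ and $L$ are polynomially related, the deterministic evaluation complexity is therefore $L^{\Theta(\ln L)}$.

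2020 *Mathematics Subject Classification.* 90C26, 90C56, 90C60, 65K05.

*Keywords.* Affine scaling, Derivative-free optimization, Hidden convexity, Ellipsoid method, Evaluation complexity.

## 1. Introduction

We are concerned with the global solution of the bound constrained problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad l\le x\le u,\tag{1}$$

where $l<u$ are finite and $f$ is twice continuously differentiable, but only its values are available. After rescaling the variables, the feasible set is $\Omega=[0,1]^n$. We write $f_*$ for the optimal value.

The affine scaling method of Coleman and Li [3] replaces the Hessian by a matrix $M(x)$, the sum of $\nabla^2f(x)$ and a nonnegative diagonal term that accounts for the bounds. Huang and Zhu [11] combined this scaling with cubic regularization and interpolation models, and He, Wang and Zhu [10] added a line search filter. The analysis in [10] concerns first-order criticality. Its Assumption 3.4 asks that the model version of the scaled matrix be positive semidefinite at the iterates.

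This hypothesis suggests a class of objective functions: those with $M(x)\succeq0$, for the exact derivatives, at all interior points. The class is larger than that of convex functions. We ask whether its members can be minimized globally, and at what cost.

For general smooth functions, cubic regularization reaches approximate first-order points in $O(\varepsilon^{-3/2})$ iterations, also with constraints and without derivatives [2, 4]. For convex functions, a global $\varepsilon$-minimizer can be found with a number of function values polynomial in $n$ and $\ln(1/\varepsilon)$ [8, 14, 15]. Geometric programs reduce to convex ones through a known change of variables [5].

Less is known between these extremes. Invexity [9] makes stationary points global, but gives no complexity bound. Fatkhullin, He and Hu [6] and Fatkhullin et al. [7] treated problems that become convex after an unknown change of variables. Without strong convexity or a growth condition, their bounds are polynomial in $1/\varepsilon$. We know of no earlier study of the global consequences of $M(x)\succeq0$.

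We prove three results for this class. In the last two, $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ on $\Omega$, evaluations are exact, and $L=\ln(1/\varepsilon)$.

1. Every first-order point is a global minimizer, whether degenerate or not (Theorem 3.1 and Corollary 3.2).
2. A deterministic algorithm finds a global $\varepsilon$-minimizer with $(nL)^{O(\ln L)}$ function values, all at interior points (Theorem 3.8).
3. For small $\varepsilon$ and $n\ge(\ln L)^2$, every deterministic algorithm needs $\min\{n,L\}^{c\ln L}$ evaluations, even if each returns the gradient and Hessian too (Theorem 4.6).

Thus, for deterministic methods, no power of $1/\varepsilon$ is needed, but the polynomial bound of convex optimization is impossible. The algorithm also gives a bound quasi-polynomial in $n$ and $\ln(1/\varepsilon)$ for smooth unconstrained problems that are convex after an unknown, smooth and well-conditioned change of variables (Corollary 5.2).

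Section 2 develops the algorithm and Section 3 analyzes it. The lower bound is proved in Section 4, and Section 5 contains examples and the application just mentioned. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B(y,r)$ is a closed ball, and $t^\pm=\max\{\pm t,0\}$.

## 2. Development of the algorithm

We introduce the scaling, the barrier model and the local solver in turn, and then assemble them.

### 2.1. *Affine-scaling technique*

Let $g=\nabla f(x)$. As in [3], put $v_i(x)=x_i$ if $g_i\ge0$ and $v_i(x)=x_i-1$ otherwise, and let $D(x)=\operatorname{diag}\{|v(x)|^{-1/2}\}$. The criticality measure

$$\pi(x)=\|D(x)^{-2}\nabla f(x)\|_1=\sum_i\big(g_i^+x_i+g_i^-(1-x_i)\big)$$

is continuous on $\Omega$ and vanishes exactly at the first-order points of (1). At an interior point, the Coleman–Li matrix is

$$M(x)=\nabla^2f(x)+\operatorname{diag}\{\chi(x_i,g_i)\},\qquad \chi(t,\gamma)=\max\Big\{\frac\gamma t,\frac{-\gamma}{1-t}\Big\}.\tag{2}$$

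Here $\chi(x_i,g_i)=|g_i|/|v_i(x)|$. The scaled matrix $D^{-1}MD^{-1}$ of [3, 10] is positive semidefinite exactly when $M$ is.

**Definition 2.1.** *A function $f\in C^2(\operatorname{int}\Omega)$ is Coleman–Li convex if $M(x)\succeq0$ for all $x\in\operatorname{int}\Omega$.*

This property is unaffected by the rescaling of $[l,u]$ to the unit box.

### 2.2. *Barrier model*

For $0<\mu\le1$ and $y\in\mathbb R^n$, define

$$f_\mu(x)=f(x)-\mu\sum_i\ln\big(x_i(1-x_i)\big),\qquad [x(y)]_i=\frac1{1+e^{-y_i}},\qquad F_\mu(y)=f_\mu(x(y)).$$

One value of $F_\mu$ costs one value of $f$ at an interior point. Moreover, $F_\mu\ge f_*$, and $F_\mu$ increases with $\mu$. We also put

$$\Gamma(\mu)=3n\mu\ln(6/\mu).$$

### 2.3. *Derivative-free certificates*

On a ball of radius $r$, the level sets of $F=F_\mu$ will turn out to be convex up to an error of order $r^2$. This error defeats ordinary cutting planes, because a level set may be much thinner than $r^2$. We therefore obtain each cut by minimizing $F$ on a smaller ball, of radius $r^{3/2}$. Such a cut is deep enough to absorb the error, and the smaller problem is solved in the same way.

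Minimization over balls as a subroutine appears in [1], and the aggregation of ellipsoid cuts into a certificate in [13], both for convex problems.

Given $\delta\in(0,1]$, let

$$r_0=10^{-8}/n,\qquad r_{j+1}=r_j^{3/2},\qquad d=\min\{j:\ r_j\le(\delta/14)^2\}.\tag{3}$$

**Definition 2.2.** *A $j$-certificate at $y$ is a pair $(p,a)$ with $\|a\|=1$ such that*

$$\|p-y\|\le r_j+3r_{j+1},\tag{4}$$

$$a^T(z-y)\le-r_j\quad\text{for all } z\in B(y,4r_j)\text{ with }F(z)<F(p).\tag{5}$$

By (5) and continuity, a certificate satisfies $F(p)\le\min_{B(y,r_j)}F$.

**Procedure CERT$(j,y)$.** Write $r=r_j$ and $\rho=r_{j+1}$.

**Step 1.** If $j<d$, go to Step 2. Otherwise compute the forward-difference gradient $\hat g$ of $F$ at $y$ with step $r/\sqrt n$.

- If $\|\hat g\|\le\delta/2$, *interrupt* the whole recursion and report $y$.
- Otherwise set $a=\hat g/\|\hat g\|$ and $p=y-(r+3\rho)a$, evaluate $F(p)$, and return $(p,a)$.

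**Step 2.** Set $E_0=B(y,r+\rho/2)$, $I=\emptyset$ and $K=\lceil2n(n+1)\ln(4r/\rho)\rceil$. For $k=0,\dots,K-1$, let $c_k$ be the center of $E_k$ and do the following.

- If $\|c_k-y\|>r+\rho/2$, set $a_k=c_k-y$.
- Otherwise set $(p_k,a_k)=\mathrm{CERT}(j+1,c_k)$ and add $k$ to $I$.
- Let $E_{k+1}$ be the ellipsoid of least volume containing $\{z\in E_k:a_k^T(z-c_k)\le0\}$.

**Step 3.** Let $p$ be a point of least value among the $p_k$, $k\in I$, and let

$$P=\{z:\ a_k^T(z-c_k)\le-\rho/2\ \text{ for all }k\in I\}.$$

If $P$ is empty, let $a$ be any unit vector. Otherwise let $\bar y$ be the projection of $y$ onto $P$, and set $a=(y-\bar y)/\|y-\bar y\|$. Return $(p,a)$.

### 2.4. *Algorithm (DFNE)*

The derivative-free nested ellipsoid algorithm reads as follows.

**Initialization step.** Given $\varepsilon\in(0,1/16]$, set $\xi=0$ and $\mu=1$.

**Main step.**

**Step 1.** Call CERT$(0,\xi)$ with $F=F_\mu$ and $\delta=\mu/4$. If the call is interrupted at $y$, set $\xi\leftarrow y$ and go to Step 3.

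**Step 2.** Let $(p,a)$ be the output. Put $\Delta=F(\xi)-F(p)$ and set $\xi\leftarrow p$. If $\Delta\ge r_0\delta$, go to Step 1.

**Step 3.** If $\Gamma(\mu)\le\varepsilon$, stop with $x(\xi)$. Otherwise set $\mu\leftarrow\mu/2$ and go to Step 1.

**Remark 2.3.** We work in exact real arithmetic and count evaluations. The only subproblems are explicit ellipsoid updates and projections onto polyhedra, so no nonconvex subproblem has to be solved.

## 3. Global convergence analysis

The analysis rests on two assumptions.

**Assumption 3.1.** *$f\in C^2(\Omega)$, with $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ on $\Omega$.*

**Assumption 3.2.** *$f$ is Coleman–Li convex.*

The bounds in Assumption 3.1 are a normalization. If the two norms are at most a known $\kappa$, one divides $f$ and $\varepsilon$ by $\kappa$.

We first show that Assumption 3.2 is a global property.

**Theorem 3.1.** *Let $f\in C^2(\operatorname{int}\Omega)$ be bounded below. Then $f$ is Coleman–Li convex if and only if, for all $x,x'\in\operatorname{int}\Omega$ and $g=\nabla f(x)$,*

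$$f(x')\ge f(x)+\sum_i\Big(g_i^+x_i\ln\frac{x_i'}{x_i}+g_i^-(1-x_i)\ln\frac{1-x_i'}{1-x_i}\Big).\tag{6}$$

*Proof.* Suppose that (6) holds. The difference of its two sides, as a function of $x'$, is minimal at $x$. Its Hessian there is $M(x)$, so $M(x)\succeq0$.

Conversely, fix $x$ and $\tau>0$. Put $a_i=x_i(g_i^++\tau)$ and $b_i=(1-x_i)(g_i^-+\tau)$, and consider

$$\Phi(z)=f(z)-\sum_i\big(a_i\ln z_i+b_i\ln(1-z_i)\big).$$

Then $\nabla\Phi(x)=0$, and the sublevel sets of $\Phi$ are compact subsets of $\operatorname{int}\Omega$. At any critical point $z$ we have $\partial_if(z)=a_i/z_i-b_i/(1-z_i)$. Since $a_i,b_i>0$,

$$\chi(z_i,\partial_if(z))<\frac{a_i}{z_i^2}+\frac{b_i}{(1-z_i)^2}.$$

Hence $\nabla^2\Phi(z)\succ M(z)\succeq0$ at every critical point.

A classical argument now gives uniqueness. Each critical point is an asymptotically stable equilibrium of $\dot z=-\nabla\Phi(z)$. Each trajectory stays in a compact sublevel set and accumulates at a critical point, so it converges to that point. The basins of attraction are therefore disjoint open sets covering the connected set $\operatorname{int}\Omega$, and there can be only one.

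Thus $x$ is the only critical point of $\Phi$, and so it is the global minimizer. Letting $\tau\to0$ in $\Phi(x')\ge\Phi(x)$ gives (6). □

**Corollary 3.2.** *Under Assumptions 3.1–3.2, for all $x\in\Omega$ and $\theta\in(0,1/2]$,*

$$f(x)-f_*\le\pi(x)\ln(1/\theta)+\theta\sqrt n.\tag{7}$$

*In particular, every first-order point is a global minimizer. Every feasible sequence with $\|D(x_k)^{-1}\nabla f(x_k)\|\to0$ satisfies $f(x_k)\to f_*$.*

*Proof.* Let $x_*$ be a global minimizer and put $x'=(1-2\theta)x_*+\theta(1,\dots,1)^T$. Then $f(x')\le f_*+\theta\sqrt n$, and every logarithm in (6) is at least $\ln\theta$. This proves (7) in the interior, and continuity extends it to $\Omega$. The remaining statements follow from $\pi\le\sqrt n\,\|D^{-1}\nabla f\|$, since $\theta$ is arbitrary. □

The next lemma gives the only two properties of $F$ that CERT needs.

**Lemma 3.3.** *Under Assumptions 3.1–3.2, the function $F=F_\mu$ satisfies, for all $y$ and all $\|h\|\le1$,*

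$$\|\nabla^2F(y)\|\le1,\qquad F(y+h)\ge F(y)+\nabla F(y)^Th-\|\nabla F(y)\|\,\|h\|^2.\tag{8}$$

*Proof.* Write $x=x(y)$, $s_i=x_i(1-x_i)\le1/4$ and $S=\operatorname{diag}\{s_i\}$. Then

$$\partial_iF=g_is_i-\mu(1-2x_i),\qquad\nabla^2F=S\,\nabla^2f\,S+\operatorname{diag}\{g_is_i(1-2x_i)+2\mu s_i\}.\tag{9}$$

So $\|\nabla^2F\|\le\frac1{16}+\frac14+\frac12<1$.

The function $\chi(t,\cdot)$ is subadditive, and $g_i=\partial_if_\mu+\mu/x_i-\mu/(1-x_i)$. Therefore

$$\chi(x_i,g_i)\le\chi(x_i,\partial_if_\mu)+\frac\mu{x_i^2}+\frac\mu{(1-x_i)^2}.$$

It follows that the Coleman–Li matrix of $f_\mu$ dominates that of $f$. Hence (6) applies to $f_\mu$, and we use it with $x'=x(y+h)$.

Suppose that $G_i=\partial_iF(y)\ge0$. Since $x_i/x_i'=1+(1-x_i)(e^{-h_i}-1)$, the $i$th term of (6) equals

$$-\frac{G_i}{1-x_i}\ln\big(1+(1-x_i)(e^{-h_i}-1)\big)\ \ge\ G_i(1-e^{-h_i})\ \ge\ G_ih_i-|G_i|h_i^2.$$

The reflection $x_i\mapsto1-x_i$ gives the same final bound when $G_i<0$. Summing over $i$ proves (8). □

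Lemmas 3.4–3.6 hold for any $F\in C^2(\mathbb R^n)$ satisfying (8). The first says that $F$ is convex up to a small displacement of the point.

**Lemma 3.4.** *Let $\|z-p\|\le1/2$ and $s\in(0,1)$. There is a point $q$ with*

$$\|q-(1-s)p-sz\|\le2s\|z-p\|^2,\qquad F(q)\le(1-s)F(p)+sF(z).$$

*Proof.* Put $c=(1-s)p+sz$ and $e=2s\|z-p\|^2\le1/2$. Let $q$ minimize $F$ on $B(c,e)$. The optimality conditions give $\nabla F(q)^T(c-q)=e\|\nabla F(q)\|$. Both $p$ and $z$ lie within distance one of $q$, and

$$(1-s)\|p-q\|^2+s\|z-q\|^2=\|c-q\|^2+s(1-s)\|z-p\|^2\le e^2+e/2\le e.$$

Apply (8) at $q$ with $h=p-q$ and with $h=z-q$, and average with weights $1-s$ and $s$. This yields

$$(1-s)F(p)+sF(z)\ge F(q)+e\|\nabla F(q)\|-e\|\nabla F(q)\|=F(q).\qquad\square$$

We now show that a certificate remains valid, with half its depth, at the next larger scale.

**Lemma 3.5.** *Let $r=r_j$ and $\rho=r_{j+1}$, and let $(p,a)$ be a $(j+1)$-certificate at $c$. Then $a^T(z-c)\le-\rho/2$ for every $z\in B(c,6r)$ with $F(z)<F(p)$.*

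*Proof.* Put $\omega=3\rho^{3/2}\le\rho$. By (4), $\|p-c\|\le\rho+\omega\le2\rho$, so $\|z-p\|\le7r$.

Apply Lemma 3.4 with $s=\rho/(7r)$. The resulting point $q$ has $F(q)<F(p)$, and its distance from $(1-s)p+sz$ is at most $98sr^2\le\rho$. Thus $\|q-c\|\le4\rho$, and (5) gives $a^T(q-c)\le-\rho$. Consequently

$$(1-s)\,a^T(p-c)+s\,a^T(z-c)\le-\rho+98sr^2.$$

Since $a^T(p-c)\ge-\rho-\omega$, we obtain

$$a^T(z-c)\le-\rho+\omega/s+98r^2=-\rho\,\big(1-21r^{1/4}-98r^{1/2}\big).$$

The right-hand side is at most $-\rho/2$, because $r\le10^{-8}$. □

**Lemma 3.6.** *CERT$(j,y)$ either returns a $j$-certificate at $y$ or is interrupted at a point where $\|\nabla F\|\le\delta$. The call CERT$(0,y)$ uses at most*

$$(n+2)\,\lceil2n(n+1)\ln(56/\delta)\rceil^{\,d}\tag{10}$$

*function values.*

*Proof.* We argue by downward induction on $j$.

Let $j=d$. By (8), $\|\hat g-\nabla F(y)\|\le r/2\le\delta/2$. So an interruption implies $\|\nabla F(y)\|\le\delta$. Otherwise $\|\hat g\|>\delta/2$, and (4) is clear. For $z\in B(y,4r)$,

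$$|F(z)-F(y)-\hat g^T(z-y)|\le2r^2+8r^2=10r^2,$$

and the same estimate holds at $p$. If $F(z)<F(p)$, then $a^T(z-p)<40r^2/\delta\le3\rho$, since $r^{1/2}\le\delta/14$. This gives (5).

Let $j<d$, and suppose that no interruption occurs. We have $0\in I$. For $k\in I$,

$$\|p_k-y\|\le(r+\rho/2)+2\rho,$$

so (4) holds.

We claim that $P\cap B(y,r)=\emptyset$. If $z$ belonged to this set, then $B(z,\rho/2)$ would lie in $E_0$ and satisfy all the cuts of Step 2. It would therefore lie in $E_K$. But each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [8]. Hence

$$\operatorname{vol}E_K\le\Big(\frac\rho{4r}\Big)^n\operatorname{vol}E_0<\operatorname{vol}B(z,\rho/2),$$

a contradiction. Thus $a$ is well defined, and the projection inequality gives $a^T(z-y)\le-r$ on $P$.

Now let $z\in B(y,4r)$ with $F(z)<F(p)$. For each $k\in I$ we have $F(z)<F(p_k)$ and $\|z-c_k\|\le6r$. By Lemma 3.5, $z\in P$, which proves (5).

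Finally, a call at level $d$ uses at most $n+2$ values. For $j<d$, (3) gives $4r/\rho=4r^{-1/2}<56/\delta$. This proves (10). □

**Lemma 3.7.** *Under Assumptions 3.1–3.2, if $\|\nabla F_\mu(y)\|\le\mu/4$, then $F_\mu(y)\le f_*+\Gamma(\mu)$.*

*Proof.* Put $x=x(y)$. By (9),

$$|g_ix_i(1-x_i)-\mu(1-2x_i)|\le\mu/4.$$

If $g_i\ge0$, this gives $g_ix_i\le\mu(\frac54-2x_i)/(1-x_i)\le\frac54\mu$. The case $g_i<0$ is symmetric. Hence $\pi(x)\le\frac54n\mu$.

If $|1-2x_i|\ge1/2$, the same inequality and $|g_i|\le1$ give $x_i(1-x_i)\ge\mu/4$. Otherwise $x_i(1-x_i)\ge3/16$. So the barrier term is at most $n\mu\ln(6/\mu)$. Taking $\theta=\mu/6$ in (7), we find

$$F_\mu(y)-f_*\le\tfrac94n\mu\ln(6/\mu)+\mu\sqrt n/6\le\Gamma(\mu).\qquad\square$$

**Theorem 3.8.** *Suppose that Assumptions 3.1–3.2 hold. Let $0<\varepsilon\le1/16$ and $L=\ln(1/\varepsilon)$. Algorithm DFNE returns $x\in\operatorname{int}\Omega$ with $f(x)-f_*\le\varepsilon$. It uses at most $(nL)^{C\ln L}$ values of $f$, all at interior points, where $C$ is an absolute constant.*

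*Proof.* Call the iterations with a fixed $\mu$ a phase. We first show that each phase ends with

$$F_\mu(\xi)\le f_*+\Gamma(\mu).\tag{11}$$

After an interruption, this follows from Lemmas 3.6 and 3.7.

Otherwise, let $\xi$ be the center of the last call and $(p,a)$ its output. Then

$$\min_{B(\xi,r_0)}F\ge F(p)>F(\xi)-r_0\delta.$$

So $F(z)+\delta\|z-\xi\|$ attains its minimum over $B(\xi,r_0)$ at an interior point $z$. There $\|\nabla F(z)\|\le\delta$, and Lemma 3.7 gives $F(p)\le F(z)\le f_*+\Gamma(\mu)$. This proves (11). Since $f(x(\xi))\le F_\mu(\xi)$, the output has the required accuracy.

Every phase starts with $F_\mu(\xi)-f_*\le2\Gamma(\mu)$. For the first phase, this holds because $F_1(0)-f_*\le\sqrt n/2+n\ln4$. For later phases it follows from (11), $F_\mu\le F_{2\mu}$ and $\Gamma(2\mu)\le2\Gamma(\mu)$. Each call except the last decreases $F_\mu$ by at least $r_0\mu/4$. A phase therefore makes at most $1+24n\ln(6/\mu)/r_0$ calls.

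Since $\Gamma(\mu)\le6n\sqrt\mu$, every value of $\mu$ that is used satisfies $2\mu>(\varepsilon/(6n))^2$. Hence $\ln(1/\delta)=O(\ln n+L)$, and the total number of calls in Step 1 is $(nL)^{O(1)}$. By (3),

$$d\le1+\log_{3/2}\max\Big\{1,\frac{2\ln(14/\delta)}{\ln(10^8n)}\Big\}=O(\ln L).$$

Combining this with (10) completes the proof. □

## 4. Lower complexity bound

We now show that the exponent $\ln L$ is unavoidable. An evaluation at $x\in\Omega$ may return any *local* information, meaning information that is the same for two functions which agree near $x$. This includes the value, the gradient and the Hessian.

The hard functions have the form $H(z(x))$, with $H$ convex and $z$ close to an affine map. The first lemma chooses that map so that small curved perturbations preserve Coleman–Li convexity. It is a quantitative form of the distance property of maximum distance separable codes [12]. Put

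$$\sigma=\frac1{4^{n+1}n^3},\qquad\beta=\frac\sigma{4\sqrt n},\qquad\eta=\frac{\beta^3}{2\sqrt n}.$$

**Lemma 4.1.** *There is an $n\times n$ matrix $J$, with entries in $[-1/n,1/n]$ and $\|J^{-1}\|\le1/(2\sigma)$, such that whenever $\|A-J\|\le\sigma$,*

$$\sum_k|\theta_k|\,[Ah]_k^2+\sum_i\big|[A^T\theta]_i\big|\,h_i^2\ge\beta^3\|\theta\|\,\|h\|^2\quad\text{for all }\theta,h\in\mathbb R^n.\tag{12}$$

*Proof.* Choose the entries independently and uniformly in $[-1/n,1/n]$. Fix a square submatrix and one of its rows. A unit vector orthogonal to the other rows has a component of modulus at least $n^{-1/2}$. So the chosen row lies within distance $t$ of their span with probability at most $tn^{3/2}$.

There are at most $n4^n$ choices of submatrix and row. For $t=2\sigma\sqrt n$ the probabilities sum to at most $1/2$. Hence there is a $J$ for which all these distances exceed $t$. Every square submatrix of this $J$ has least singular value at least $t/\sqrt n=2\sigma$. Also $\|J\|\le1$. Thus $\|A\|\le2$, and the square submatrices of $A$ have least singular value at least $\sigma$.

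Let $h\ne0$. We claim that at least $n+1$ of the $2n$ entries of $(h,Ah)$ have modulus at least $\beta\|h\|$. Otherwise there are index sets $S$ and $T$, with $|S|+|T|=n$, such that all entries of $h_S$ and $[Ah]_T$ are smaller than this. The submatrix $A_{T,S^c}$ is square, so

$$\sigma\|h_{S^c}\|\le\|[Ah]_T\|+2\|h_S\|<3\sqrt n\beta\|h\|.$$

Then $\|h\|<\sqrt n\beta(1+3/\sigma)\|h\|\le\|h\|$, a contradiction.

In the same way, at least $n+1$ entries of $(A^T\theta,\theta)$ have modulus at least $\beta\|\theta\|$. The two sets of positions intersect, and a common position contributes at least $\beta^3\|\theta\|\|h\|^2$ to (12). □

The outer function is a power of an Orlicz norm, a classical device for smoothing a maximum. Fix weights $\lambda_k\in(0,1]$ and $\tau\in(0,1/2]$, and let

$$\psi(u)=\big((|u|-1+\tau)^+/\tau\big)^4.$$

For $z\ne0$, let $N(z)$ be the unique positive solution of $\sum_k\psi(\lambda_kz_k/N)=1$, and put $N(0)=0$. Then $N$ is a norm, and

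$$\max_k\lambda_k|z_k|\le N(z)\le2\max_k\lambda_k|z_k|.\tag{13}$$

We set $H=N^4$.

**Lemma 4.2.** *The function $H$ is convex and of class $C^2$. If $\|z\|_\infty\le1$, then*

$$\nabla^2H(z)\succeq\tfrac12\operatorname{diag}\{|\partial_kH(z)|\},\qquad\|\nabla H(z)\|\le64,\qquad\|\nabla^2H(z)\|\le2000\,n/\tau^2.$$

*Proof.* For $z\ne0$, put $u_k=\lambda_kz_k/N\in[-1,1]$ and $W=\sum_ku_k\psi'(u_k)$. Convexity of $\psi$ gives $W\ge1$, so $N$ is $C^2$ away from zero by the implicit function theorem. By homogeneity, $H$ is $C^2$ everywhere, and its first two derivatives vanish at zero.

Let dots denote derivatives along a direction $h$, and put $t=\dot N/N$. Then $\dot u_k=\lambda_k(h_k-z_kt)/N$. Differentiating $Nu_k=\lambda_kz_k$ and $\sum_k\psi(u_k)=1$ twice gives

$$\partial_kN=\frac{\lambda_k\psi'(u_k)}W,\qquad\ddot N=\frac1{NW}\sum_k\psi''(u_k)\lambda_k^2(h_k-z_kt)^2.\tag{14}$$

On $[-1,1]$ we have $\psi''\ge2|\psi'|$. If $\psi'(u_k)\ne0$, then $\lambda_k/N\ge|u_k|\ge1/2$. Hence

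$$\ddot N\ge\sum_k|\partial_kN|(h_k-z_kt)^2.$$

Euler's identity gives $N=\sum_k|\partial_kN||z_k|\ge\sum_k|\partial_kN|z_k^2$. Therefore

$$\ddot H=4N^3(\ddot N+3Nt^2)\ge\sum_k|\partial_kH|\big((h_k-z_kt)^2+(z_kt)^2\big)\ge\tfrac12\sum_k|\partial_kH|h_k^2.$$

For the upper bounds, (13) gives $N\le2$ and $\|\nabla N\|\le2$. Also $\psi''\le12/\tau^2$ on $[-1,1]$, and

$$\lambda_k|h_k-z_kt|=|\lambda_kh_k-u_k\dot N|\le3\|h\|.$$

So $\|\nabla H\|\le64$, and (14) gives $\ddot H\le(1728n/\tau^2+192)\|h\|^2$. □

For the rest of this section, $m\ge2$ and $d\ge1$ are integers and $n=md$. Divide the indices into $d$ consecutive *levels* of $m$ indices each. Let $w^{<j}$ and $w^{\le j}$ denote the parts of a vector $w$ in the indicated levels. The vector $w^{<1}$ is the single point of $\mathbb R^0$, and functions of it are constants.

Let $\bar x$ be the center of $\Omega$. For an index $k$ of level $j$, define

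$$w=J(x-\bar x),\qquad z_k=w_k+\gamma_k(w^{<j}),\qquad f(x)=\frac{\tau^2}{10^4\,n}\,H(z).\tag{15}$$

**Lemma 4.3.** *Suppose that each $\gamma_k$ is $C^2$, with $|\gamma_k|$, $\|\nabla\gamma_k\|$ and $\|\nabla^2\gamma_k\|$ at most $\eta$. Then $\|z\|_\infty\le1$ on $\Omega$, the function $f$ satisfies Assumptions 3.1–3.2, and $f_*=0$.*

*Proof.* On $\Omega$ we have $\|w\|_\infty\le1/2$, so $\|z\|_\infty\le1$. The Jacobian $A$ of $x\mapsto z$ satisfies $\|A-J\|\le\sqrt n\,\eta\le\sigma$, and $\|\nabla_x^2z_k\|\le\eta$. Assumption 3.1 follows from Lemma 4.2 and the chain rule.

Put $\theta=\nabla H(z)$, so that the gradient of $H\circ z$ is $A^T\theta$. Since $\chi(t,\gamma)\ge|\gamma|$, the Coleman–Li matrix of $H\circ z$ satisfies

$$h^TMh\ge\tfrac12\sum_k|\theta_k|[Ah]_k^2+\sum_i\big|[A^T\theta]_i\big|h_i^2-\eta\|\theta\|_1\|h\|^2.$$

By (12), the right-hand side is at least $(\beta^3/2-\eta\sqrt n)\|\theta\|\|h\|^2=0$.

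Finally, the system $z=0$ can be solved for $w$ level by level, and its solution has $\|w\|\le\sqrt n\,\eta$. The corresponding $x$ satisfies $\|x-\bar x\|\le\sqrt n\,\eta/(2\sigma)\le1/2$, so it is feasible. Hence $f_*=0$. □

We choose the $\gamma_k$ in response to the algorithm. Within one level, we use a resisting oracle for a maximum of coordinates, in the manner of Nemirovski and Yudin [14]. Across levels, we arrange that each discovery at level $j$ requires $m$ new discoveries at level $j+1$.

Put $Q=m^d$ and

$$\rho_1=1,\qquad\alpha_j=\frac{\eta\rho_j^2}{112\,Q},\qquad\rho_{j+1}=\frac{\alpha_j}{16\,Q},\qquad\tau=\frac{\alpha_d}2.\tag{16}$$

Indices of level $j$ receive the weight $\lambda_k=\tau^{d-j}$. Let $\phi(s)=((1-\|s\|^2)^+)^4$, so that $0\le\phi\le1$, $\|\nabla\phi\|\le8$ and $\|\nabla^2\phi\|\le56$.

Each index $k$ of level $j$ carries a finite set $P_k\subset\mathbb R^{(j-1)m}$ of *pins*. Initially $P_k=\emptyset$ and $\gamma_k=0$. We call $k$ *tied* at $w$ if some point of $P_k$ is within distance $2\rho_j$ of $w^{<j}$, and *free* otherwise. To *pin* $k$ at $w$ means to add $w^{<j}$ to $P_k$.

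The query $x_t$, for $t=1,\dots,Q$, is handled as follows. Write $w_t=J(x_t-\bar x)$.

1. Let $j$ be the largest level with an index that is free at $w_t$. Among the free indices of this level, let $k$ maximize $|z_k(w_t)|$.
2. If some tied index $i$ of level $j$ has $|z_i(w_t)|\ge|z_k(w_t)|+(2Q-t)\alpha_j$, go to rule 3. Otherwise add to $\gamma_k$ the *bump*
$$\pm(2Q-t)\,\alpha_j\,\phi\big((\,\cdot-w_t^{<j})/\rho_j\big),$$
with the sign that increases $|z_k(w_t)|$ by $(2Q-t)\alpha_j$, and pin $k$ at $w_t$.
3. Pin at $w_t$ all tied indices of levels $j,\dots,d$. Answer the query with the current function (15).

These rules have three immediate consequences.

- The centers of the bumps of $\gamma_k$ are pins more than $2\rho_j$ apart. Their supports are disjoint, so by (16) the hypotheses of Lemma 4.3 always hold.
- A later bump never changes $\gamma_k$ near an existing pin.
- If $k$ is free at $w$, then $z_k(w)=w_k$.

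**Lemma 4.4.** *Rule 1 finds a free index for every $t\le Q$.*

*Proof.* Consider the state before a query, assuming that all earlier queries have been handled. Let $b_j$ be the number of bumps of level $j$. We show that $b_{j+1}\ge mb_j$ for $j<d$.

Each pin of an index of level $j$ is either the center of one of its bumps or within $2\rho_j$ of an earlier pin. Induction on time gives the following fact.

(a) *If an index $k$ of level $j$ is tied at $w_t$, then $w_t^{<j}$ is at distance less than $2Q\rho_j$ from the center of a bump of $\gamma_k$.*

We also need a separation property.

(b) *If queries $t<t'$ both create bumps of level $j$, then $\|w_t^{\le j}-w_{t'}^{\le j}\|>\alpha_j/4=4Q\rho_{j+1}$.*

Suppose that (b) fails, and let $k$ and $k'$ be the indices that receive the two bumps. Since $\alpha_j/4\le2\rho_j$, every index of level $j$ pinned at $w_t$ is tied at $w_{t'}$. In particular, $k$ is tied at $w_{t'}$. The index $k'$ is free at $w_{t'}$, so it was not pinned at $w_t$, and hence it was free there. After query $t$ we therefore had

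$$|z_k(w_t)|\ge|[w_t]_{k'}|+(2Q-t)\alpha_j.$$

The left-hand side does not change afterwards, and $z_k$ is a $2$-Lipschitz function of $w^{\le j}$. So, on arrival of query $t'$,

$$|z_k(w_{t'})|\ge|[w_{t'}]_{k'}|+(2Q-t)\alpha_j-\tfrac34\alpha_j\ge|z_{k'}(w_{t'})|+(2Q-t')\alpha_j.$$

Then rule 2 creates no bump at time $t'$. This contradiction proves (b).

When query $t$ creates a bump of level $j<d$, all $m$ indices of level $j+1$ are tied. By (a), each has a bump centered at distance less than $2Q\rho_{j+1}$ from $w_t^{\le j}$. By (b), these balls are disjoint for different $t$. Hence $b_{j+1}\ge mb_j$.

Each query creates at most one bump, so $m^{d-1}b_1\le b_d<Q$. Thus $b_1<m$. Some index of level one has no bump, and by (a) it is free. □

**Lemma 4.5.** *Every later function (15) agrees near $x_t$ with the function used to answer query $t$. Moreover, $N(z(w_t))\ge\tau^d$.*

*Proof.* Let $j$ be the level selected at query $t$, and let $S$ be the set of indices pinned at that query. It contains all indices of levels above $j$. The functions $z_k$, $k\in S$, never change near $w_t$.

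By rule 2, some $i\in S$ of level $j$ satisfies $|z_i(w_t)|\ge Q\alpha_j\ge4\tau$ and

$$|z_i(w_t)|\ge|z_k(w_t)|+(2Q-t)\alpha_j\quad\text{for all }k\notin S\text{ of level }j.$$

For such $k$, at most one later bump affects $z_k(w_t)$, and its height is at most $(2Q-t-1)\alpha_j$. Hence, from query $t$ onward,

$$|z_k(w_t)|\le|z_i(w_t)|-\alpha_j\le(1-2\tau)|z_i(w_t)|.$$

For $k$ of a level below $j$, we have $\lambda_k|z_k(w_t)|\le\tau\lambda_i\le\lambda_i|z_i(w_t)|/4$.

Thus every $k\notin S$ satisfies $\lambda_k|z_k|<(1-\tau)N$ at $w_t$, and by continuity near $w_t$. Its term in the equation defining $N$ vanishes there. So $N$ is determined near $w_t$ by the unchanged functions $z_k$, $k\in S$. Finally, (13) gives $N\ge\lambda_i|z_i(w_t)|\ge\tau^d$. □

**Theorem 4.6.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $L=\ln(1/\varepsilon)$ and $n\ge(\ln L)^2$. Suppose that a deterministic algorithm uses local evaluations in $\Omega$ and returns $x\in\Omega$ with $f(x)-f_*\le\varepsilon$ for every $f$ satisfying Assumptions 3.1–3.2. Then, for some such $f$, it makes at least $\min\{n,L\}^{c\ln L}$ evaluations.*

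*Proof.* First let $n=md$, and answer the queries by rules 1–3. By Lemmas 4.3–4.5, the first $Q$ answers are all consistent with one admissible function, for which $f_*=0$. If the algorithm stops after fewer than $Q$ queries, treat its output as one more query. By Lemma 4.5, its error is then at least $\tau^{4d+2}/(10^4n)$.

Put $\nu=\eta/(1792Q^2)$. By (16), $\rho_{j+1}=\nu\rho_j^2$, so $\tau\ge\rho_{d+1}\ge\nu^{2^d}$. Since $\ln Q\le md$, we have $\ln(1/\nu)=O(md)$. Thus, for an absolute constant $C_1$, fewer than $m^d$ evaluations leave an error of at least

$$\exp(-C_1\,d\,2^d\,md).\tag{17}$$

The same holds for any $n\ge md$, by adding variables on which $f$ does not depend.

Now take $n'=\min\{n,\sqrt L\}$, $d=\lfloor\frac14\log_2L\rfloor$ and $m=\lfloor n'/d\rfloor$. For large $L$ we have $n'\ge(\ln L)^2\ge4d^2$, so $m\ge\sqrt{n'}$. Also

$$C_1d\,2^d\,md\le C_1d\,L^{3/4}<L,$$

so (17) exceeds $\varepsilon$. The algorithm therefore needs at least $m^d\ge\min\{n,L\}^{d/4}$ evaluations. □

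Theorems 3.8 and 4.6 together give the following result.

**Corollary 4.7.** *Fix $a\in(0,1]$ and let $L^a\le n\le L^{1/a}$. As $\varepsilon\to0$, the deterministic evaluation complexity of global $\varepsilon$-minimization under Assumptions 3.1–3.2 is $L^{\Theta(\ln L)}$, with constants depending only on $a$. This holds both for function values alone and for arbitrary local evaluations.*

## 5. Examples and an application

The following criterion gives many Coleman–Li convex functions.

**Proposition 5.1.** *Let $f(x)=H(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where $H$ is convex and $C^2$. Suppose that each $\varphi_i\in C^2(0,1)$ has $\varphi_i'\ne0$ and*

$$-\frac1t\le\frac{\varphi_i''(t)}{\varphi_i'(t)}\le\frac1{1-t}.$$

*Then $f$ is Coleman–Li convex.*

*Proof.* By the chain rule and the convexity of $H$,

$$\nabla^2f\succeq\operatorname{diag}\{g_i\varphi_i''/\varphi_i'\}\succeq-\operatorname{diag}\{\chi(x_i,g_i)\}.\qquad\square$$

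Admissible choices include $t^p$ for $0<p\le1$, $\ln(t+b)$ for $b\ge0$, $\ln(1-t)$ and $\ln(t/(1-t))$. They may differ between coordinates, and Algorithm DFNE need not know them. The choice $\ln(t+b)$ covers posynomials on boxes in the positive orthant. The example $f=x_1x_2$ shows that the level sets need not be convex.

Since CERT uses only (8), it also applies to changes of variables that are not coordinatewise. The next result concerns a smooth unconstrained version of the setting of [6].

**Corollary 5.2.** *Let $F=H\circ c\in C^2(\mathbb R^n)$, where $H$ is convex and $C^1$, $c$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and both are unknown. Suppose that a known $\kappa\ge1$ bounds $\|c'\|$, $\|(c')^{-1}\|$, the Lipschitz constant of $c'$, $\|\nabla^2F\|$, and the diameter of $\{F\le F(\xi_0)\}$ for a given point $\xi_0$. Let $\varepsilon\le1/16$ and $L'=\ln(\kappa/\varepsilon)$. Then a global $\varepsilon$-minimizer can be found with $\kappa^5(nL')^{O(\ln L')}$ exact values of $F$.*

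*Proof.* Let $y_*$ be a minimizer and put $\theta=\nabla H(c(y))$. Then $\|\theta\|\le\kappa\|\nabla F(y)\|$, and convexity gives $F(z)\ge F(y)+\theta^T(c(z)-c(y))$. Hence

$$F(y+h)\ge F(y)+\nabla F(y)^Th-\tfrac12\kappa^2\|\nabla F(y)\|\|h\|^2,$$

$$F(y)-F(y_*)\le\kappa^2\|\nabla F(y)\|\,\|y-y_*\|.$$

Replace $F$ by $F(\cdot/\kappa^2)$ and rescale $\xi_0$ and $y_*$ accordingly. Then (8) holds, $\|\nabla F(\xi_0)\|\le1$, and the level set has diameter at most $\kappa^3$. Within distance one of that set,

$$F(y)-F(y_*)\le2\kappa^5\|\nabla F(y)\|.$$

Run the phases of Algorithm DFNE from $\xi_0$ on this fixed $F$, with $\delta=1,\frac12,\frac14,\dots$. Accept an interruption point only if it lowers $F$. The iterates then remain in the level set, and each call of CERT stays within distance one of its center.

As in Theorem 3.8, each phase ends with an error of at most $2\kappa^5\delta$ and makes at most $1+4\kappa^5/r_0$ calls. Stop when $2\kappa^5\delta\le\varepsilon$, and apply (10). □

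## 6. Conclusions

Positive semidefiniteness of the Coleman–Li matrix throughout a bounded box is a global convexity property, under which affine-scaled criticality certifies global optimality. With bounded first and second derivatives, nested ellipsoid cuts reach any accuracy from a number of interior function values that is quasi-polynomial in $n$ and $\ln(1/\varepsilon)$. When these two quantities are polynomially related, no deterministic method improves the exponent by more than a constant factor.

The algorithm is intended as a complexity result. Its constants are large, and we report no numerical experiments. Our lower bound does not cover randomized algorithms, and we have not determined the exact complexity when $n$ and $\ln(1/\varepsilon)$ are not polynomially related.
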